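# The Number of Parameters Needed for a Benign Loss Surface in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier only has to get signs right. This led Liang, Sun, Li and Srikant to suggest that its loss surface can be free of bad local minima without over-parameterization. They proved results of this kind for linearly separable data and for data on different subspaces, and asked whether such assumptions are needed. We determine, over all architectures, how many parameters a benign loss surface requires. If the admissible labelings have sign-rank $N$, the answer is $\sqrt{2N}+O(1)$. Below this number, every architecture has a local minimum with training error close to $1/2$ on some admissible dataset. Above it, we construct an architecture whose local minima all have arbitrarily small training error, and which noisy gradient descent trains from every initialization. In particular, $\sqrt{2n}+O(1)$ parameters suffice for arbitrary labels on $n$ points. In the other direction, no architecture of polynomial size is benign for all data labeled by a network with two hidden neurons.

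## 1 Introduction

A common explanation for the success of local search in deep learning is that the loss surface has no bad local minima. For binary classification, Liang, Sun, Li and Srikant [1] proved statements of this kind for a network $f_S+f_D$, where $f_S$ is a one-hidden-layer shortcut and $f_D$ is arbitrary. They assume that the data are linearly separable, as in [2], or that the two classes lie on different subspaces. Their work raises two questions. Which assumptions on the data permit a benign loss surface? How far below the sample size can the number of parameters be?

For arbitrary labels, the positive results we know use at least as many parameters as samples [3, 4, 5, 6], or add a regularized auxiliary neuron [7], which can move bad minima to infinity [8]. Most negative results concern particular architectures [6, 9, 10]. With few parameters, Vardi, Yehudai and Shamir [11] showed that $\tilde O(\sqrt n)$ weights can represent any labeling of $n$ separated points, without an optimization guarantee.

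The closest work is that of Yarotsky [12]. For any prior on regression targets, he builds a two-parameter model whose gradient flow, from one fixed initialization, learns most targets. He also shows that under-parameterized models cannot learn all targets exactly. We ask for a guarantee for all targets and all initializations, but only for signs.

Our contributions are as follows.

- The least number of parameters that gives a benign loss surface for a class of sign-rank $N$ lies between $\sqrt{2N}-3/2$ and $\lceil\sqrt{2N}\rceil+7$.
- The lower bound does not depend on the depth, the activation or the connectivity. It is exponential for parities and superpolynomial for intersections of two halfspaces.
- The upper bound holds with any $f_D$. It comes with a polynomial bound on the number of steps of noisy gradient descent, started anywhere.
- One explicit neuron with $4d+1$ parameters has these guarantees for every labeling of $d(d+1)/2$ generic unit vectors in $\mathbb R^d$.
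- A shortcut with a trainable output layer cannot achieve this saving. It needs $n$ parameters for arbitrary labels and arbitrary $f_D$.

Several ingredients have precedents. The lower bound extends the construction in [1, Propositions 11 and 12]. Its count of second derivatives resembles Kuiper's bound for tight immersions [13], and Daniely and Feldman [14] use a related duality for non-interactive learning. Panigrahy et al. [15] used harmonic functions to exclude local minima in networks. The pair of lacunary series below follows Ramey and Ullrich [16], and the use of noise to leave saddle points follows [17].

Section 2 gives definitions, Section 3 states the main results, Section 4 discusses consequences and limitations, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Network models.** An architecture with $P$ parameters is a real function $f(x;\theta)$, where $\theta$ ranges over an open subset of $\mathbb R^P$. As in [1], we also consider sums $f=f_S(x;\theta)+f_D(x;\theta_D)$. Here $f_D$ may be any model, including zero or a fixed function, and we count the parameters of the shortcut $f_S$. Our constructions use the half-space
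$$\mathbb H^P=\{\theta=(u,t):u\in\mathbb R^{P-1},\ t>0\}.$$
Writing $t=e^s$ identifies it with $\mathbb R^P$ and preserves local minima.

**Data.** A concept class is a nonempty set $\mathcal C\subseteq\{-1,1\}^{\mathcal X}$ on a finite domain $\mathcal X$. A $\mathcal C$-dataset is a finite sequence $(x_i,y_i)_{i=1}^n$, possibly with repetitions, such that $y_i=c(x_i)$ for some $c\in\mathcal C$. A feature map $\phi$ *separates* labeled points if some $v$ satisfies $y\,v^\top\phi(x)>0$ at all of them. The *sign-rank* $\operatorname{sr}(\mathcal C)$ is the least $N$ such that a single map $\phi:\mathcal X\to\mathbb R^N$ separates every $c\in\mathcal C$.

**Loss and error.** Let $\operatorname{sgn}z=1$ for $z\ge0$ and $\operatorname{sgn}z=-1$ otherwise. The empirical loss, the training error and the mean slope are
$$\hat L_n=\frac1n\sum_i\ell(-y_if(x_i)),\qquad \hat R_n=\frac1n\sum_i\mathbb I\{y_i\ne\operatorname{sgn}f(x_i)\},\qquad A=\frac1n\sum_i\ell'(-y_if(x_i)).$$
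Gradients and Hessians are taken in $\theta$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Main Results

### 3.1 Conditions

**Assumption 1 (Loss function).** The loss $\ell:\mathbb R\to[0,\infty)$ is $C^2$ and non-decreasing, with $\ell'(0)>0$ and $\ell''(0)>0$. For some $K\ge1$, it satisfies $0\le\ell''\le K(1+\ell')$.

This covers the polynomial hinge loss $[\max\{z+1,0\}]^{p+1}$ with $p\ge2$, the logistic loss and the exponential loss. It is assumed throughout.

**Assumption 2 (Network architecture).** For every $\tau>0$ there is a nonempty open set of parameters on which, for all $x\in\mathcal X$, the function $f(x;\cdot)$ is $C^2$ and $|f(x;\cdot)|<\tau$.

Since $\mathcal X$ is finite, networks with smooth, ReLU or threshold neurons are $C^2$ on a dense open set of parameters. Taking small output weights then gives Assumption 2, whatever the depth and connectivity.

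**Assumption 3 (Margin).** There are a map $\phi$ into the unit ball of $\mathbb R^N$ and a unit vector $v$ with $y_iv^\top\phi(x_i)\ge\gamma>0$ for all $i$.

Our shortcuts have the form $f_S=\varepsilon g$ with a fixed $\varepsilon>0$. By *noisy gradient descent* we mean the following update of $\theta=(u,t)$, with $\theta_D$ held fixed:
$$\theta^+=\theta+t\xi-\frac{t^2}{16\varepsilon(1+A(\theta))}\nabla\hat L_n(\theta+t\xi).\tag{1}$$
At each step, $\xi$ is drawn independently and uniformly from the sphere of radius $1/4$ in $\mathbb R^P$. Thus $t$ sets the scale of both the noise and the step.

### 3.2 Main Results

We begin with the lower bound. It uses no auxiliary network $f_D$.

**Theorem 1 (Too few parameters).** Let $f$ have $P$ parameters and satisfy Assumption 2. Suppose that
$$\operatorname{sr}(\mathcal C)>\tfrac12(P+1)(P+2).$$
Then for every $\delta>0$ there are a concept $c\in\mathcal C$ and a distribution on $\mathcal X$ with the following property. With probability tending to one as $n\to\infty$, the empirical loss on $n$ independent samples labeled by $c$ has a local minimum $\theta^*$ with $\hat R_n(\theta^*)\ge1/2-\delta$.

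**Remark:** If $f$ can strictly represent the signs of $c$ and has a trainable output layer, this local minimum is not global. Scaling up a correct classifier drives the loss to $\inf\ell<\ell(0)$.

The next theorem shows that the quadratic count in Theorem 1 is correct, including its leading constant.

**Theorem 2 (Enough parameters).** Let $\phi$ map into the unit ball of $\mathbb R^N$, and let $\gamma,\delta\in(0,1]$. There is a shortcut $f_S$, real analytic in its
$$P=\lceil\sqrt{2N}\rceil+7$$
parameters, such that the following holds for every $f_D$ and every dataset satisfying Assumption 3 with these $\phi$ and $\gamma$.

(a) Wherever $\hat R_n\ge\delta$, the Hessian $\nabla^2\hat L_n$ has a negative eigenvalue. Hence every local minimum has $\hat R_n<\delta$.

(b) From every initial point $\theta_0$, noisy gradient descent reaches $\hat R_n<\delta$ within $\hat L_n(\theta_0)\cdot\operatorname{poly}(N,1/\gamma,1/\delta)$ steps in expectation. The polynomial depends only on $\ell$.

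**Remark:** (i) The number of parameters does not depend on $n$, $\gamma$ or $\delta$. If $\delta\le1/n$, both conclusions give zero training error. (ii) Absence of bad local minima can be an empty property, because the loss may decrease towards a poor value at infinity. Part (b) shows that this does not obstruct training here.

Let $P^*(\mathcal C)$ be the least $P$ with the following property. For every $\delta\in(0,1/2)$, some architecture with $P$ parameters satisfies Assumption 2 and has $\hat R_n<\delta$ at all local minima, on all $\mathcal C$-datasets.

**Corollary 1.** For every concept class,
$$\sqrt{2\operatorname{sr}(\mathcal C)}-\tfrac32\;<\;P^*(\mathcal C)\;\le\;\big\lceil\sqrt{2\operatorname{sr}(\mathcal C)}\,\big\rceil+7 .$$
The upper bound is achieved by architectures that also satisfy Theorem 2(b).

The shortcut in Theorem 2 uses $N$ fixed features and a randomly chosen fixed matrix. For arbitrary labels on generic data, both can be removed at the cost of a constant factor. For $\nu\in\{1,4\}$ and $\operatorname{Im}\zeta>0$, define
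$$h_\nu(\zeta)=\sum_{k\in\mathbb Z}\big(e^{\mathrm i\nu16^k\zeta}-e^{-\nu16^k}\big).\tag{2}$$
Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. With parameters $U_1,U_4\in\mathbb R^{2\times d}$ and $t>0$, put
$$f_S(x;\theta)=\frac{\varepsilon}{18}\sum_{\nu\in\{1,4\}}\sum_{r=1}^3\operatorname{Re}h_\nu\big(\omega_r^\top U_\nu x+\mathrm it\big).\tag{3}$$
This is one neuron with four linear inputs and a trainable temperature $t$. Apart from the factor $\varepsilon$, its activation does not depend on $d$, $n$ or the data.

**Theorem 3 (One neuron, arbitrary labels).** Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with
$$s:=\min_{\|q\|=1}\Big\|\sum_iq_ix_ix_i^\top\Big\|_F>0.$$
There is $c_\ell>0$, depending only on $\ell$, such that the following holds whenever $0<\varepsilon\le c_\ell s^2/(dn^3)$. For every labeling and every $f_D$, all local minima of $\hat L_n$ with the shortcut (3) have zero training error. From every $\theta_0$, noisy gradient descent reaches zero training error within $4\hat L_n(\theta_0)/(K\varepsilon^2)$ steps in expectation.

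**Remark:** For $n\le d(d+1)/2$ independent uniform points on the sphere, $s>0$ almost surely, and $s\ge1/\operatorname{poly}(d)$ with probability at least $0.99$ (Appendix A.7).

## 4 Discussions

### 4.1 Datasets

Both data assumptions of [1] give separability in a fixed feature space of polynomial dimension. Linearly separable data have $N=d$. For subspace data, there are vectors $v_+$ and $v_-$ such that $(v_+^\top x)^2-(v_-^\top x)^2$ almost surely has the sign of the label. Thus $N=d(d+1)/2$, and Theorem 2 gives a shortcut with $d+8$ parameters for any prescribed margin and sample size.

Theorem 1 shows that an assumption of this kind is necessary for every architecture. The following sign-rank bounds on $\{-1,1\}^d$ are known, and Corollary 1 converts them into unconditional bounds on the number of parameters.

| Class $\mathcal C$ | $\operatorname{sr}(\mathcal C)$ | $P^*(\mathcal C)$ |
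|---|---|---|
| Parities [18] | at least $2^{d/2}$ | greater than $2^{(d+2)/4}-3/2$ |
| Polynomial-size DNF formulas [19] | $2^{\Omega(d^{1/3})}$ | $2^{\Omega(d^{1/3})}$ |
| Intersections of two majorities [20] | $d^{\Theta(\log d)}$ | $d^{\Theta(\log d)}$ |

Every concept in the last row is a threshold network with two hidden neurons. So even for these teachers, no polynomial-size architecture has a benign loss surface on all datasets.

The bad distribution in Theorem 1 depends on the architecture. The theorem therefore does not exclude results for one fixed input distribution, such as [21]. It is also not a lower bound for stochastic gradient descent, which can learn some classes of superpolynomial sign-rank [22].

### 4.2 Shortcut-like Connections

When $f_D$ is arbitrary, there is a necessary condition on each individual dataset. Call $\theta_0$ *regular* for an architecture $f$ on a finite set $\mathcal X$ if the following hold near $\theta_0$:

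- each $f(x;\cdot)$ is $C^2$ and $\operatorname{sgn}f(x;\cdot)$ is constant;
- for each $S\subseteq\mathcal X$, the rank of $\{\nabla f(x;\cdot):x\in S\}$ is constant.

Call $f_S$ *scalable* if, for each $\rho>0$, some homeomorphism $T_\rho$ of the parameter space satisfies $f_S(x;T_\rho\theta)=\rho f_S(x;\theta)$. Every network with a trainable linear output layer is scalable.

**Proposition 1.** Suppose that $\ell'=0$ on $(-\infty,-z_0]$ and $\ell''>0$ on $(-z_0,\infty)$ for some $z_0>0$, as for the polynomial hinge loss. Fix a dataset with distinct inputs. Suppose that, for every fixed function $f_D$, all local minima for $f_S+f_D$ have zero training error. Then at every regular point $\theta_0$ of $f_S$:

(a) the features $x\mapsto(\nabla f_S(x;\theta_0),\nabla^2f_S(x;\theta_0))$ separate the dataset;

(b) if $f_S$ is scalable, the features $x\mapsto\nabla f_S(x;\theta_0)$ already separate it.

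**Remark:** Regular points exist whenever $f_S$ is $C^2$ on a nonempty open set (Lemma 1). If $n$ feature vectors are separable under all labelings, they are linearly independent. Hence a shortcut that works for all labelings needs $P(P+3)/2\ge n$, and a scalable one needs $P\ge n$. Theorem 2 with $\phi(x_i)=e_i$, $\gamma=n^{-1/2}$ and $\delta=1/n$ matches the first bound up to an additive constant. A linear model matches the second.

### 4.3 Neuron Activations

The neuron (3) can be made finite. Keep only the frequencies $4^j$ with $|j|\le J$ in (2). This gives a one-hidden-layer cosine network with tied weights. Lemma 3(i) below then still holds for all $t$, and Lemma 3(ii) holds for $4^{-J}\le t\le4^J$. One step of (1) changes $t$ by a factor of at most two, so from $t=1$ the proof of Theorem 3 applies for $2J$ steps. If $J\ge4\hat L_n(\theta_0)/(K\varepsilon^2)$, Markov's inequality gives zero training error within these steps with probability at least $1/2$.

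Our results count real parameters and assume exact arithmetic. They do not save memory: distinguishing $2^n$ labelings takes $n$ bits, so $O(\sqrt n)$ parameters must carry $\Omega(\sqrt n)$ bits each on average, as in [11]. The constructions identify the threshold and are not proposed as practical architectures.

### 4.4 Open Problem: Precision

We have not optimized the polynomial in Theorem 2(b). It is open whether local search can fit $n$ arbitrary labels with $O(\sqrt n)$ parameters and only $\tilde O(n)$ bits in total. We also do not know whether the noise in (1) can be replaced by a random initialization.

## 5 Conclusions

Up to an additive constant, a benign loss surface for a concept class needs $\sqrt{2\operatorname{sr}(\mathcal C)}$ parameters. Classification can therefore be benign, and trainable by local search, with far fewer parameters than samples. At the same time, a benign architecture of polynomial size exists only when the class is linearly separable in a fixed feature space of polynomial dimension.

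## Appendix A: Additional Results in Section 3

### A.1 Local Minima at Regular Points

**Lemma 1.** Every nonempty open set on which all $f(x;\cdot)$, $x\in\mathcal X$, are $C^2$ contains a regular point.

Let $\theta_0$ be regular, let $S\subseteq\mathcal X$, and let
$$L_\pi(\theta)=\sum_{x\in S}\pi_x\,\ell_x(f(x;\theta)),\qquad V=\operatorname{span}\{\nabla f(x;\theta_0):x\in S\},$$
where each $\ell_x$ is $C^2$. Suppose that $\nabla L_\pi(\theta_0)=0$ and that $\nabla^2L_\pi(\theta_0)$ is positive definite on $V$. Then $\theta_0$ is a local minimum of $L_\pi$. Moreover, for $\pi'$ near $\pi$, the function $L_{\pi'}$ has a local minimum that tends to $\theta_0$ as $\pi'\to\pi$.

**Proof:** Regularity consists of finitely many conditions, and each can be enforced by passing to a nonempty open subset. For a rank, pass to the subset where it is maximal. For a sign, pass to $\{f(x;\cdot)<0\}$ if this set is nonempty. This proves the first claim.

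Let $F=(f(x;\cdot))_{x\in S}$. By the constant rank theorem, $F$ maps a neighborhood of $\theta_0$ into a submanifold of dimension $\dim V$. Since $V$ is the orthogonal complement of $\ker DF(\theta_0)$, the restriction of $F$ to the slice $\theta_0+V$ is a local diffeomorphism onto this submanifold. Composing $F$ with the local inverse gives a continuous retraction $R$ onto the slice, defined near $\theta_0$, with $F\circ R=F$.

Thus $L_{\pi'}=L_{\pi'}\circ R$, and a local minimum on the slice near $\theta_0$ is a local minimum in the full space. On the slice, $\theta_0$ is a nondegenerate local minimum of $L_\pi$. It persists under small changes of $\pi$ by the implicit function theorem. If $V=0$, then $F$ is locally constant and the claim is immediate. ∎

### A.2 Proof of Theorem 1

Choose $\tau>0$ so small that $\ell',\ell''>0$ on $[-\tau,\tau]$ and
$$\frac{\ell'(-\tau)}{\ell'(-\tau)+\ell'(\tau)}>\frac12-\delta.\tag{4}$$
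By Assumption 2 and Lemma 1, there is a regular $\theta_0$ with $|f(x;\theta_0)|<\tau$ for all $x$. Consider the feature map
$$\chi(x)=\big(\nabla f(x;\theta_0),\ \nabla^2f(x;\theta_0),\ \operatorname{sgn}f(x;\theta_0)\big).$$
Hessians are symmetric, so its dimension is
$$P+\tfrac12P(P+1)+1=\tfrac12(P+1)(P+2)<\operatorname{sr}(\mathcal C).$$
Hence $\chi$ fails to separate some $c\in\mathcal C$. By the separating hyperplane theorem, there is a probability vector $p$ on $\mathcal X$ with
$$\sum_xp_x\,c(x)\chi(x)=0.\tag{5}$$

Let $S$ be the support of $p$, and put $z_x=-c(x)f(x;\theta_0)$. Define the probability vector $\pi_x=Zp_x/\ell'(z_x)$, where $Z>0$ is a normalizing constant. Let $L_\pi(\theta)=\sum_{x\in S}\pi_x\ell(-c(x)f(x;\theta))$. The first two components of (5) give
$$\nabla L_\pi(\theta_0)=0,\qquad\nabla^2L_\pi(\theta_0)=\sum_{x\in S}\pi_x\ell''(z_x)\,\nabla f(x;\theta_0)\nabla f(x;\theta_0)^\top.$$
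This Hessian is positive definite on $V$, so Lemma 1 applies.

The last component of (5) says that the points misclassified at $\theta_0$ have $p$-mass exactly $1/2$. Since $\ell'(-\tau)\le\ell'(z_x)\le\ell'(\tau)$, their $\pi$-mass is at least the left side of (4). By regularity, the same points are misclassified throughout a neighborhood of $\theta_0$.

Therefore, for every probability vector $\pi'$ on $S$ close enough to $\pi$, the loss $L_{\pi'}$ has a local minimum whose misclassified points have $\pi'$-mass greater than $1/2-\delta$. For samples drawn from $\pi$, we have $\hat L_n=L_{\pi'}$, where $\pi'$ is the empirical distribution. The law of large numbers completes the proof. ∎

### A.3 Harmonic Shortcuts

**Lemma 2.** Let $g_1,\dots,g_n$ be harmonic on $\mathbb H^P$, and let $\mu,\delta\in(0,1]$. Suppose that at every $\theta=(u,t)$,
$$t\|\nabla g_i\|\le1,\qquad t^2\|\nabla^2g_i\|\le1\quad\text{for all }i,\tag{6}$$
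$$t^2\Big\|\sum_i\lambda_iy_i\nabla^2g_i\Big\|_F\ge\mu\sum_i\lambda_i\quad\text{for all }\lambda_1,\dots,\lambda_n\ge0.\tag{7}$$
Let $f(x_i;\theta)=\varepsilon g_i(\theta)+b_i$, where the $b_i$ are arbitrary real numbers and
$$0<\varepsilon\le\frac{\mu^2\alpha^2}{1024KP},\qquad\alpha=\frac{\ell'(0)\delta}{1+\ell'(0)\delta}.\tag{8}$$
Then $\nabla^2\hat L_n$ has a negative eigenvalue wherever $\hat R_n\ge\delta$. From any $\theta_0$, iteration (1) reaches $\hat R_n<\delta$ within $4\hat L_n(\theta_0)/(K\varepsilon^2)$ steps in expectation.

**Proof:** Fix $\theta=(u,t)$ with $\hat R_n(\theta)\ge\delta$, and put $\Lambda=1+A(\theta)$. A misclassified sample has slope at least $\ell'(0)$. Hence $A(\theta)\ge\ell'(0)\delta$, which gives $A(\theta)\ge\alpha\Lambda$. For $\|v\|\le1/2$, define
$$z_i(v)=-y_if(x_i;\theta+tv),\qquad\lambda_i=\ell'(z_i(0)),$$
$$\mathcal L(v)=\frac1n\sum_i\ell(z_i(v)),\qquad Q(v)=\frac1n\sum_i\lambda_iz_i(v).$$
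The function $Q$ is harmonic, and (7) gives
$$\|\nabla^2Q(0)\|_F\ge\varepsilon\mu\alpha\Lambda.\tag{9}$$

**(a) Negative curvature.** Suppose that a traceless symmetric $P\times P$ matrix has least eigenvalue $-\sigma$. Its positive eigenvalues sum to at most $(P-1)\sigma$. Its squared Frobenius norm is therefore at most $(P-1)^2\sigma^2+(P-1)\sigma^2\le P^2\sigma^2$. By (9), $\nabla^2Q(0)$ has an eigenvalue at most $-\varepsilon\mu\alpha\Lambda/P$. Also,
$$\|\nabla^2\mathcal L(0)-\nabla^2Q(0)\|=\Big\|\frac1n\sum_i\ell''(z_i(0))\nabla z_i(0)\nabla z_i(0)^\top\Big\|\le K\Lambda\varepsilon^2.$$
By (8), this is smaller than $\varepsilon\mu\alpha\Lambda/P$. Hence $\nabla^2\mathcal L(0)=t^2\nabla^2\hat L_n(\theta)$ has a negative eigenvalue.

**(b) Bounds on the ball $\|v\|\le1/2$.** The last coordinate of $\theta+tv$ is at least $t/2$. By (6),
$$\|\nabla z_i\|\le2\varepsilon,\qquad\|\nabla^2z_i\|\le4\varepsilon,\qquad|z_i(v)-z_i(0)|\le2\varepsilon\|v\|\le\varepsilon.$$
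The function $\log(1+\ell')$ is $K$-Lipschitz, and $K\varepsilon\le1/2$. So for $|z-z_i(0)|\le\varepsilon$,
$$1+\ell'(z)\le2(1+\lambda_i),\qquad\ell''(z)\le2K(1+\lambda_i).\tag{10}$$
It follows that $\|\nabla\mathcal L\|\le4\varepsilon\Lambda$ and $\|\nabla^2\mathcal L\|\le8\varepsilon\Lambda+8K\varepsilon^2\Lambda\le16\varepsilon\Lambda$.

Put $\eta=1/(16\varepsilon\Lambda)$. Update (1) reads $\theta^+=\theta+tv^+$, with $v^+=\xi-\eta\nabla\mathcal L(\xi)$. We have $\|v^+\|\le1/2$, so $\theta^+\in\mathbb H^P$. The Hessian bound gives
$$\mathcal L(v^+)\le\mathcal L(\xi)-\frac\eta2\|\nabla\mathcal L(\xi)\|^2.\tag{11}$$

**(c) The cost of the noise.** Since $|z_i(\xi)-z_i(0)|\le\varepsilon/2$, Taylor's theorem and (10) give
$$\mathcal L(\xi)\le\mathcal L(0)+Q(\xi)-Q(0)+K\Lambda\varepsilon^2/4.$$
By the mean value property, $\mathbb EQ(\xi)=Q(0)$. Thus
$$\mathbb E\mathcal L(\xi)\le\mathcal L(0)+K\Lambda\varepsilon^2/4.\tag{12}$$

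**(d) The gain from the gradient step.** Each $\partial_jQ$ is harmonic, so the homogeneous terms of its Taylor series are orthogonal on the sphere. Keeping only the linear terms, and using $\mathbb E\xi\xi^\top=I/(16P)$, we obtain
$$\mathbb E\|\nabla Q(\xi)\|^2\ge\frac{\|\nabla^2Q(0)\|_F^2}{16P}.$$
By (10), $\|\nabla\mathcal L(\xi)-\nabla Q(\xi)\|\le2K\Lambda\cdot\frac\varepsilon2\cdot2\varepsilon=2K\Lambda\varepsilon^2$. The triangle inequality in $L^2$, with (8) and (9), gives
$$\big(\mathbb E\|\nabla\mathcal L(\xi)\|^2\big)^{1/2}\ge\frac{\varepsilon\mu\alpha\Lambda}{4\sqrt P}-2K\Lambda\varepsilon^2\ge\frac{\varepsilon\mu\alpha\Lambda}{8\sqrt P}.$$
Combining this with (11) and (12), and then using (8) and $\Lambda\ge1$, we get
$$\mathbb E\hat L_n(\theta^+)\le\hat L_n(\theta)+\frac{K\Lambda\varepsilon^2}4-\frac{\varepsilon\mu^2\alpha^2\Lambda}{2048P}\le\hat L_n(\theta)-\frac{K\varepsilon^2}4.$$

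Let $T$ be the first time at which $\hat R_n<\delta$. Sum the last inequality over the first $\min\{k,T\}$ steps and use $\hat L_n\ge0$. This gives $\frac{K\varepsilon^2}{4}\,\mathbb E\min\{k,T\}\le\hat L_n(\theta_0)$. Letting $k\to\infty$ completes the proof. ∎

### A.4 Two Lacunary Series

The series (2) converges locally uniformly on the upper half-plane, since its terms are $O(16^k)$ as $k\to-\infty$ and decay doubly exponentially as $k\to+\infty$. So $h_\nu$ is holomorphic, and $h_\nu(\mathrm i)=0$. Put $w(r)=r^2e^{-r}$ and
$$H_\nu(z,t)=-t^2h_\nu''(z+\mathrm it)=\sum_{k\in\mathbb Z}w(\nu16^kt)\,e^{\mathrm i\nu16^kz}.$$

**Lemma 3.** (i) For $j=1,2$, we have $t^j|h_\nu^{(j)}(z+\mathrm it)|\le3$. Moreover, $H_\nu$ is Lipschitz on $\mathbb R\times[1,16]$.

(ii) For each $t>0$ there are $\nu\in\{1,4\}$ and $\beta=\nu16^k$ such that $w(\beta t)\ge1/4$ and
$$|H_\nu(z,t)-w(\beta t)e^{\mathrm i\beta z}|\le w(\beta t)/10\quad\text{for all }z\in\mathbb R.$$

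**Proof:** (i) We must bound the sum of $r^je^{-r}$ over a geometric progression with ratio $16$. For $r\le1$ a term is at most $r$. For $r>1$ and $j\le2$ it is at most $1.35/r$. The sum is therefore at most $2.35\cdot16/15<3$. The same argument bounds the sum for $j=3$ by an absolute constant. This bounds both partial derivatives of $H_\nu$ for $t\ge1$.

(ii) The numbers $\nu16^k$ are exactly the integer powers of $4$. Choose one, $\beta$, with $r=\beta t\in[3/4,3]$. Then $w(r)\ge\min\{w(3/4),w(3)\}>1/4$. The lower frequencies of the same series contribute at most
$$\sum_{j\ge1}\frac{r^2}{256^j}=\frac{e^r}{255}\,w(r)<0.08\,w(r).$$
Since $16^j-1\ge15j$, the higher frequencies contribute at most
$$w(r)\sum_{j\ge1}\big(256e^{-45/4}\big)^j<0.01\,w(r).\qquad∎$$

We use part (i) in the following form. If $e$ is a unit vector, the real and imaginary parts of $h_\nu(e^\top u+\mathrm it)$ are harmonic in $(u,t)$. Their gradients have norm at most $3/t$, and their Hessians have operator norm at most $3/t^2$.

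### A.5 A Harmonic Map with Curvature in Every Direction

**Lemma 4.** Let $N\ge1$ and $P=\lceil\sqrt{2N}\rceil+7$. There is a map $\Phi:\mathbb H^P\to\mathbb R^N$ with harmonic coordinates and $\Phi(0,1)=0$ such that, at every point and for every unit vector $q\in\mathbb R^N$,
$$t\|\nabla(q^\top\Phi)\|\le1,\qquad t^2\|\nabla^2(q^\top\Phi)\|\le1,\qquad t^2\|\nabla^2(q^\top\Phi)\|_F\ge c_0P^{-10}.$$
Here $c_0\in(0,1]$ is an absolute constant.

**Proof:** Put $m=P-1$ and $M=\binom m2$. Since $m-7/2\ge\sqrt{2N}+5/2$,
$$M-N+1-3m=\tfrac12\big((m-\tfrac72)^2-\tfrac{49}4\big)+1-N\ge\tfrac52\sqrt{2N}-2>0.\tag{13}$$

**(a) A larger map.** Let $\Psi:\mathbb H^P\to\mathbb R^{4M}$ have as coordinates the real and imaginary parts of
$$h_\nu(z_{ab}+\mathrm it),\qquad z_{ab}=\frac{u_a+u_b}{\sqrt2},\qquad1\le a<b\le m,\quad\nu\in\{1,4\}.$$
These coordinates are harmonic and vanish at $(0,1)$. For $p\in\mathbb R^{4M}$,
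$$\big(t^2\partial_{u_a}\partial_{u_b}(p^\top\Psi)\big)_{a<b}=B(\theta)p,$$
where $B(\theta)$ is an $M\times4M$ matrix. Its row $ab$ is supported on the four coordinates belonging to the pair $ab$. The entries there are the real and imaginary parts of $-\frac12H_\nu(z_{ab},t)$. The rows thus have disjoint supports. By Lemma 3(ii), each has norm at least $\frac12\cdot\frac9{10}\cdot\frac14>\frac19$.

**(b) The matrices $B(\theta)$ have a small net.** We claim that for $0<r<1$ there is a set $\mathcal N\subset\mathbb H^P$ with $|\mathcal N|\le(C/r)^{2m}$, for an absolute constant $C$, such that every $B(\theta)$ is within $r$ in operator norm of some $B(\theta')$ with $\theta'\in\mathcal N$. Because the rows have disjoint supports, it suffices to approximate every $H_\nu(z_{ab},t)$ within $r$.

Since $B(16\theta)=B(\theta)$, we may assume $t\in[1,16]$. Let $J\ge0$ be the least integer with $34\cdot256^{-J}\le r/2$. Then $16^J=O(r^{-1/2})$.

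Reduce each $u_a$ modulo $2\sqrt2\pi16^J$. This changes every $z_{ab}$ by an integer multiple of $2\pi16^J$, so the terms of $H_\nu$ with $k\ge-J$ are unchanged. The remaining terms have total modulus at most
$$\sum_{k<-J}(64\cdot16^k)^2\le17\cdot256^{-J}.$$
The reduction therefore changes $H_\nu$ by at most $r/2$.

Finally, round the reduced point to a grid in $[0,2\sqrt2\pi16^J]^m\times[1,16]$ whose mesh is a small absolute constant times $r$. By Lemma 3(i), this costs at most $r/2$. The grid has at most $(C_1r^{-3/2})^m\cdot C_1/r\le(C/r)^{2m}$ points, with $C_1$ absolute. This proves the claim.

**(c) A random projection.** Let $\Gamma$ be a $4M\times N$ matrix of independent standard Gaussians. For fixed $\theta$, the rows of $B(\theta)$ are orthogonal. Hence $B(\theta)\Gamma=DZ$, where $D$ is diagonal with entries at least $1/9$ and $Z$ is an $M\times N$ standard Gaussian matrix.

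Let $d_j$ be the distance from column $j$ of $Z$ to the span of the other columns. Every unit vector has a coordinate of modulus at least $N^{-1/2}$, so the least singular value satisfies $s_{\min}(Z)\ge N^{-1/2}\min_jd_j$. Each $d_j$ is distributed as the norm of a standard Gaussian vector in dimension $M-N+1$. Thus $\mathbb P(d_j\le\tau)\le\tau^{M-N+1}$. By (13) and $N\le m^2$, for $0<\kappa\le1/(18m)$,
$$\mathbb P\big(s_{\min}(B(\theta)\Gamma)\le2\kappa\big)\le N(18\sqrt N\kappa)^{M-N+1}\le m^2(18m\kappa)^{3m}.$$

Take the net from (b) with $r=\kappa/(2m^2)$. The probability that the event above occurs at some point of the net is at most
$$m^2\big[(2Cm^2/\kappa)^2(18m\kappa)^3\big]^m=m^2(C'm^7\kappa)^m,$$
where we may assume $C'\ge18$. Choose $\kappa=1/(8C'm^7)$. The bound becomes $m^28^{-m}<1/2$. Also $\mathbb E\|\Gamma\|_F^2=4MN\le m^4$, so $\mathbb P(\|\Gamma\|>2m^2)\le1/4$.

Some $\Gamma$ therefore avoids both events. For this $\Gamma$ and every $\theta\in\mathbb H^P$,
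$$s_{\min}(B(\theta)\Gamma)\ge2\kappa-r\|\Gamma\|\ge\kappa.$$

**(d) Normalization.** Set $\Phi=\Gamma^\top\Psi/(9m^3)$. For a unit vector $q$, we have $\|\Gamma q\|_1\le2\sqrt M\cdot2m^2\le3m^3$. The two upper bounds now follow from Lemma 3(i). The entries of $B(\theta)\Gamma q/(9m^3)$ are distinct entries of the matrix $t^2\nabla^2(q^\top\Phi)$. Its Frobenius norm is therefore at least $\kappa/(9m^3)\ge c_0P^{-10}$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Take $\Phi$ from Lemma 4, and put $g(x;\theta)=\phi(x)^\top\Phi(\theta)$. The functions $g_i=g(x_i;\cdot)$ are harmonic and satisfy (6). For $\lambda_i\ge0$, Assumption 3 gives
$$\Big\|\sum_i\lambda_iy_i\phi(x_i)\Big\|\ge\sum_i\lambda_iy_iv^\top\phi(x_i)\ge\gamma\sum_i\lambda_i.$$
Hence (7) holds with $\mu=c_0\gamma P^{-10}$. Set $f_S=\varepsilon g$, with $\varepsilon$ equal to the upper bound in (8). This choice depends only on $\ell,N,\gamma,\delta$, and $1/\varepsilon$ is polynomial in $N$, $1/\gamma$ and $1/\delta$. Lemma 2 with $b_i=f_D(x_i;\theta_D)$ proves Theorem 2.

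For the upper bound in Corollary 1, let $\phi$ realize the sign-rank, and scale it into the unit ball. Since $\mathcal X$ and $\mathcal C$ are finite, all $\mathcal C$-datasets satisfy Assumption 3 with a common $\gamma>0$. Apply Theorem 2 with $f_D=0$. Assumption 2 holds because $\Phi(0,1)=0$.

For the lower bound, Theorem 1 with $\delta=1/4$ gives
$$2\operatorname{sr}(\mathcal C)\le(P^*+1)(P^*+2)<(P^*+\tfrac32)^2.\qquad∎$$

### A.7 Proof of Theorem 3

Write (3) as $f_S(x_i;\theta)=\varepsilon g_i(\theta)$, with $P=4d+1$. The linear form $U_\nu\mapsto\omega_r^\top U_\nu x_i$ has norm one. By Lemma 3(i), each of the six terms in (3) is harmonic, and $g_i$ satisfies (6).

Fix $\theta$, and take $\nu$ and $\beta$ from Lemma 3(ii). They depend only on $t$. Put
$$c_{ir}=\operatorname{Re}H_\nu(\omega_r^\top U_\nu x_i,t).$$
For each $i$, the three angles $\beta\omega_r^\top U_\nu x_i$ sum to zero. Suppose that all three had cosine of modulus less than $1/2$. Then each would lie at distance less than $\pi/6$ from $\pi/2+\pi\mathbb Z$. Their sum would lie at distance less than $\pi/2$ from that set, and so could not be zero. It follows that
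$$\max_r|c_{ir}|\ge\big(\tfrac12-\tfrac1{10}\big)\,w(\beta t)\ge\tfrac1{10}.$$

The block of $t^2\sum_i\lambda_iy_i\nabla^2g_i$ corresponding to $U_\nu$ is
$$-\frac1{18}\sum_{r=1}^3(\omega_r\omega_r^\top)\otimes X_r,\qquad X_r=\sum_i\lambda_iy_ic_{ir}\,x_ix_i^\top.$$
The Gram matrix of the three matrices $\omega_r\omega_r^\top$ has diagonal entries $1$ and off-diagonal entries $1/4$, so its least eigenvalue is $3/4$. The squared Frobenius norm of the block is therefore at least
$$\frac{3}{4\cdot18^2}\sum_r\|X_r\|_F^2\ge\frac{3s^2}{4\cdot18^2}\sum_i\lambda_i^2\sum_rc_{ir}^2\ge\frac{s^2}{208^2\,n}\Big(\sum_i\lambda_i\Big)^2.$$
So (7) holds for every labeling, with $\mu=s/(208\sqrt n)\le1$. Take $\delta=1/n$. The upper bound in (8) is then at least $c_\ell s^2/(dn^3)$, and Lemma 2 proves the theorem. ∎

We now justify the remark after Theorem 3. If $n\le d(d+1)/2$, then for each $i$ there is a symmetric matrix $W_i$ with $\|W_i\|_F=1$ that is independent of $x_i$ and orthogonal to all $x_jx_j^\top$ with $j\ne i$. As in step (c) of Lemma 4,
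$$s\ge n^{-1/2}\min_i|x_i^\top W_ix_i|.$$
Write $x_i=G_i/\|G_i\|$ with $G_i$ standard Gaussian. Then $\mathbb E[(G_i^\top W_iG_i)^2\mid W_i]\ge2$. The Carbery–Wright inequality [23] states that a quadratic polynomial $p$ in a standard Gaussian vector with $\mathbb Ep^2\ge1$ satisfies $\mathbb P(|p|\le\tau)\le C\sqrt\tau$, for an absolute constant $C$. Hence $s>0$ almost surely. A union bound with $\tau$ a small multiple of $n^{-2}$, together with Markov's inequality for $\sum_i\|G_i\|^2$, gives $s\ge c/(dn^{7/2})$ with probability at least $0.99$, for an absolute constant $c>0$.

## Appendix B: Additional Results in Section 4

### B.1 Proof of Proposition 1

Suppose that the features in (a), or those in (b), do not separate the dataset. Then there is a probability vector $p$, with support $S$, such that
$$\sum_ip_iy_i\nabla f_S(x_i;\theta_0)=0.$$
In case (a), we can choose $p$ so that also $\sum_ip_iy_i\nabla^2f_S(x_i;\theta_0)=0$.

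Put $Z=\ell'(1)/\max_ip_i$. For $i\in S$, choose $z_i\in(-z_0,1]$ with $\ell'(z_i)=Zp_i$. At least one of these $z_i$ equals $1$. For $i\notin S$, set $z_i=-z_0-1$. Given $\rho>0$, define
$$f_D(x_i)=-y_iz_i-\rho f_S(x_i;\theta_0),$$
and consider the model $\rho f_S+f_D$.

At $\theta_0$, the argument of the loss on sample $i$ is $z_i$, so at least one sample is misclassified. The samples outside $S$ contribute a constant to the loss near $\theta_0$. The gradient vanishes at $\theta_0$, and
$$n\nabla^2\hat L_n(\theta_0)=\rho^2\sum_{i\in S}\ell''(z_i)\nabla f_S(x_i;\theta_0)\nabla f_S(x_i;\theta_0)^\top-\rho Z\sum_{i\in S}p_iy_i\nabla^2f_S(x_i;\theta_0).$$
The first sum is positive definite on $V=\operatorname{span}\{\nabla f_S(x_i;\theta_0):i\in S\}$.

In case (a), the second sum vanishes. With $\rho=1$, Lemma 1 shows that $\theta_0$ is a local minimum for $f_S+f_D$ with nonzero training error.

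In case (b), the Hessian is positive definite on $V$ once $\rho$ is large. By Lemma 1, $\theta_0$ is then a local minimum for $\rho f_S+f_D$. Hence $T_\rho\theta_0$ is a local minimum for $f_S+f_D$ with nonzero training error.

Both cases contradict the hypothesis. ∎
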